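# Tight Bounds for Long-Run Cyclic Forgetting on Every Interference Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $T$ jointly realizable linear regression tasks are learned in cyclic order $m$ times, and that a graph $G$ records which pairs of tasks may have non-orthogonal data. For every connected $G$, every order, and every $m$ above a fixed polynomial in $T$, we determine the worst-case forgetting over all dimensions, up to absolute constants. The answer is given by two isoperimetric constants of the ordered graph. Let $\vartheta$ be the Lovász number of the complement of $G$. In this range of $m$, and up to constants, the worst case lies between $\vartheta\log\vartheta/(mT)$ and $\vartheta^3\log^3T/(mT)$, and its average over orders is at least $\vartheta^3/(mT)$. We construct graphs on which a suitable order lowers it to $\vartheta\log^3\vartheta/(mT)$. The case of the complete graph shows that the $O(T^2/m)$ bound of Swartworth, Needell, Ward, Kong and Jeong is optimal for such $m$.

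## 1 Introduction

A model that is fitted to one task at a time can lose what it learned from earlier tasks. For $T$ linear tasks repeated cyclically $m$ times, [Evr+22] showed that this forgetting can be $\Omega(T/m)$. By computing the numerical ranges of products of projections, [Swa+23] showed that it is always $O(T^2/m)$.

These bounds allow every task to interfere with every other. Often many pairs do not interfere at all, for example because they use disjoint sets of features. The supplement of [Swa+23] raises the question of how dependence between tasks affects forgetting, and points to the Friedrichs number. That number gives no uniform rate once two tasks are allowed to be nearly parallel. We determine how far the uniform bound can be improved when we know only which tasks are orthogonal.

### 1.1 Setting

A task collection $S$ consists of real matrices $X_1,\dots,X_T$ with $\|X_t\|\le1$ and labels $\vec y_t=X_t\vec w_*$, where $\|\vec w_*\|\le 1$. The learner starts at $\vec w_0=0$ and projects orthogonally onto the solution sets of tasks $1,\dots,T,1,\dots$ in turn. The forgetting after $m$ cycles is
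$$F_S(mT)=\frac1T\sum_{t=1}^T\|X_t\vec w_{mT}-\vec y_t\|^2 .$$

Throughout, $G$ is a graph on $\{1,\dots,T\}$ with at least one edge. The numbering of its vertices is the order of the tasks. We say that $S$ *respects* $G$ if $X_sX_t^\top=0$ whenever $s\ne t$ are not adjacent, and we put
$$\Phi_G(m)=\sup\{F_S(mT): S\text{ respects }G\}.$$
The dimension and the ranks of the tasks are unrestricted.

We work with complex inner products, linear in the first argument.

**Definition 1.** A *system* for $G$ is a list of subspaces $E_1,\dots,E_T$ of a finite-dimensional complex Hilbert space, with $E_s\perp E_t$ whenever $s\neq t$ are not adjacent. Let $Q_t$ be the orthogonal projection onto $E_t$. A *path* is an element $\delta=(\delta_t)$ of $\bigoplus_tE_t$, with $\|\delta\|^2=\sum_t\|\delta_t\|^2$. We write
$$Y_t=\delta_1+\dots+\delta_t,\qquad (M\delta)_t=Q_tY_t,\qquad \operatorname{area}(\delta)=2\operatorname{Im}\sum_{s<t}\langle\delta_s,\delta_t\rangle .$$
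A *loop* is a path with $Y_T=0$. Maximizing also over all systems for $G$, define
$$a=\max_{\text{unit loops}}\operatorname{area}(\delta),\qquad b=\max_{\text{unit loops}}\|M\delta\|^2,\qquad \vartheta=\max_{\text{unit paths}}\|Y_T\|^2 .$$

The number $\vartheta$ is the Lovász number of the complement of $G$ [Lov79]. It does not depend on the order, and it lies between the clique number and the chromatic number of $G$. In particular $\vartheta\geq2$.

For the complete graph, the discrete Fourier transform gives $a=\cot(\pi/T)$. This is the slope at $1$ of the spiral $((1-t)+te^{2\pi i/T})^T$ found in [Swa+23].

### 1.2 Main results

The letters $c,C$ denote positive absolute constants, which may change between occurrences. We write $m_0(T)=C_0T^{C_0}$ for a sufficiently large absolute constant $C_0$.

**Theorem 2.** *If $G$ is connected and $m\ge m_0(T)$, then*
$$c\,\frac{(1+a)b}{mT}\le\Phi_G(m)\le C\,\frac{(1+a)b}{mT}.$$
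*The upper bound holds for all $m>3T^2$, whether or not $G$ is connected.*

Different components of $G$ act on orthogonal subspaces. So $T\Phi_G(m)$ is the maximum of $|G'|\Phi_{G'}(m)$ over the components $G'$ that have an edge, and the theorem also settles disconnected graphs.

Let $\Delta$ be the maximum degree of $G$, and let $G^\pi$ be $G$ with its vertices reordered by a permutation $\pi$.

**Theorem 3.** *For every graph $G$ with an edge:*

1. *If $m\ge1$, then $\Phi_G(m)\le \dfrac{4}{mT}\min\Big\{1+\Delta,\ 1+\dfrac\vartheta2\lceil\log_2T\rceil\Big\}^3$.*
2. *If $m\ge m_0(T)$ and $\pi$ is uniformly random, then $\mathbb E\,\Phi_{G^\pi}(m)\ge c\,\vartheta^3/(mT)$.*
3. *If $m\ge m_0(T)$, then $\Phi_G(m)\ge c\,\vartheta\log\vartheta/(mT)$.*

In part 2 the worst tasks are chosen after the order is drawn. In this sense a random order is, up to logarithms, as bad as the worst order. Neither end of the range in Theorem 3 can be moved by much.

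**Theorem 4.**

1. *Join $s$ and $t$ when $s-t$ is odd. Then $\vartheta=2$, and $\Phi_G(m)=\Theta(\log^3T/(mT))$ for $m\ge m_0(T)$.*
2. *There are ordered graphs with arbitrarily large $\vartheta$ such that $\Phi_G(m)\le C\vartheta\log^3\vartheta/(mT)$ for $m>3T^2$.*

**Corollary 5.** *Let $T\ge2$ and $m\ge m_0(T)$. The worst-case forgetting over all collections of $T$ tasks is $\Theta(T^2/m)$. If each task is orthogonal to all but at most $\Delta$ others, where $1\le\Delta<T$, it is $\Theta(\Delta^3/(mT))$. If among any three tasks two are orthogonal, it lies between $c/m$ and $C\log^3T/m$.*

### 1.3 Related work

The closest results are the two bounds quoted above, whose gap is still recorded in [Evr+26]. Tight bounds for the cyclic Kaczmarz method in terms of the individual matrix appear in [YD26]. The use of numerical ranges for products of projections goes back to [DD99]; see also [BS16]. Section 4 follows the method of [Swa+23].

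Degree and coloring bounds are standard for subspace correction methods [Xu92], and the detectability lemma [AAV16] bounds residuals using the degree of a non-commutation graph. The logarithmic cost of triangular truncation in Gauss–Seidel iterations, and its sharpness, are due to Oswald [Osw94]. Part 1 of Theorem 3 combines these known ideas. Our main contributions are the formula in Theorem 2, the lower bounds, and the separation between orders.

Section 3 uses Schoenberg's exponentiation of kernels [Sch38]. The comparison of damped and undamped motion in Lemma 9 is a standard device [Har89]. The last example is inspired by the graphs of [FR87] and the multiscale acyclic graphs of [CMM07].

## 2 A geometric description of one cycle

Given a system, set
$$P_t=I-Q_t,\qquad A=P_T\cdots P_1,\qquad R(x)=\sum_t\|Q_tx\|^2 .$$
Then
$$T\Phi_G(m)=\sup\{R(A^mx):\ \text{systems for }G,\ \|x\|\le1\}.\tag{1}$$
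Indeed, given tasks, let $E_t$ be the complexified row space of $X_t$. Then $\vec w_*-\vec w_{mT}=A^m\vec w_*$ and $\|X_tv\|\le\|Q_tv\|$. Conversely, regard a complex system as a real one of twice the dimension, and take $X_t=Q_t$ and $\vec w_*=x$.

Expanding $\|Y_T\|^2$ shows that every path satisfies
$$2\langle M\delta,\delta\rangle=\|\delta\|^2+\|Y_T\|^2+i\operatorname{area}(\delta).\tag{2}$$
One cycle started at $x$ produces the iterates $x_t=P_t\cdots P_1x$ and the path $\delta_t=x_{t-1}-x_t$. Since $x_t=x-Y_t$ is orthogonal to $E_t$, this path satisfies
$$\begin{gathered}\|\delta\|^2=\|x\|^2-\|Ax\|^2,\qquad \langle M\delta,\delta\rangle=\langle x,(I-A)x\rangle,\\ R(x)=\|M\delta\|^2,\qquad R(Ax)=\sum_t\|Q_t(Y_T-Y_t)\|^2 .\end{gathered}\tag{3}$$

Call a matrix with $T\times T$ blocks *admissible* if it is positive semidefinite and its $(s,t)$ block vanishes whenever $s\ne t$ are not adjacent. These are exactly the Gram matrices of families of vectors drawn from the subspaces of a system.

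We have $\|M\delta\|=\max_{\|\eta\|=1}|\langle M\delta,\eta\rangle|$ and $\langle M\delta,\eta\rangle=\sum_{s\le t}\langle\delta_s,\eta_t\rangle$. Thus the maxima in Definition 1 can be taken over compact sets of admissible matrices with blocks of size at most two, so they are attained. Conjugating a Gram matrix reverses the area, so $a\ge0$.

We abbreviate $\alpha=1+a$. By (2),
$$b\ge(1+a^2)/4\ge\alpha^2/8.\tag{4}$$

**Lemma 6.** *In every system, $\|M\|\le\tau:=\min\{1+\Delta,\ 1+\frac\vartheta2\lceil\log_2T\rceil\}\le T$.*

*Proof.* Each block row and block column of $M$ has at most $1+\Delta$ nonzero blocks, all contractions. Schur's test gives the first bound.

For the second, let $\mathcal G$ be the operator on $\bigoplus E_t$ with quadratic form $\|Y_T\|^2$. Its diagonal blocks are identities, and $M$ is its block lower triangular part. Since $0\le\mathcal G\le\vartheta I$, each off-diagonal rectangle of $\mathcal G$ has norm at most $\|\mathcal G-\frac\vartheta2I\|\le\frac\vartheta2$. Repeated bisection of $\{1,\dots,T\}$ writes $M-I$ as a sum of $\lceil\log_2T\rceil$ operators, each a direct sum of such rectangles. □

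## 3 Open paths are controlled by loops

The path traced by one cycle need not close up. The next result bounds the effect of this, with a loss that does not depend on $T$.

**Proposition 7.** *Every path satisfies*
$$|\operatorname{area}(\delta)|\le3\alpha\,(\|\delta\|^2+\|Y_T\|^2),\tag{5}$$
$$\sum_t\|Q_t(Y_T-Y_t)\|^2\le10b\,(\|\delta\|^2+\|Y_T\|^2).\tag{6}$$
*Moreover, $\vartheta\le1+e^{\pi\alpha}$.*

*Proof.* We use two facts about a real linear functional $\ell$ on admissible matrices of a fixed size.

First, suppose that $\ell>0$ on all nonzero admissible matrices with $\|Y_T\|^2=0$. By compactness of those with trace one, $\ell+\lambda\|Y_T\|^2\ge0$ on all admissible matrices, for some $\lambda\geq 0$.

Second, if a functional is nonnegative on admissible matrices, then its Hermitian coefficient matrix agrees with a positive semidefinite matrix on the diagonal blocks and on the blocks of edges. This follows by separation, because the restrictions of positive semidefinite matrices to those blocks form a closed cone. The cone is closed since the diagonal of such a matrix bounds all its entries.

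*Area.* Apply the two facts to $\alpha\|\delta\|^2-\operatorname{area}(\delta)$. We get a positive semidefinite matrix with diagonal $\lambda+\alpha$ and with $(s,t)$ entry $\lambda+i$ for adjacent $s<t$. Multiply it by $\theta>0$, exponentiate entrywise, and divide by $e^{\theta\lambda}$. By the Schur product theorem the result is positive semidefinite. Its diagonal is $e^{\theta\alpha}$, and its entries for adjacent $s<t$ are $e^{i\theta}$. Pairing it with $(\langle\delta_s,\delta_t\rangle)$ gives
$$\sin\theta\,\operatorname{area}(\delta)\le(e^{\theta\alpha}-\cos\theta)\|\delta\|^2+\cos\theta\,\|Y_T\|^2 .$$
Take $\theta=1/\alpha$, and use $\sin\theta\ge\theta\sin1$ and $(e-\cos1)/\sin1<3$. Together with conjugation, this proves (5). Taking $\theta=\pi$ proves the bound on $\vartheta$.

*Residuals.* Let $\beta=\sqrt{2b}$. For two paths in one system, consider
$$\|\delta\|^2+\|\eta\|^2-\frac2\beta\operatorname{Re}\sum_{s>t}\langle\delta_s,\eta_t\rangle .$$
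If $\delta$ is a loop, the sum equals $-\langle M\delta,\eta\rangle$, so the expression is positive unless $\delta=\eta=0$. Apply the two facts, take the real part of the resulting matrix, and write it as a Gram matrix. We obtain real vectors $p_t,q_t$ with
$$\|p_t\|^2=\lambda+1,\qquad\|q_t\|=1,\qquad\langle p_t,q_t\rangle=0,$$
and, for adjacent $s>t$,
$$\langle p_s,p_t\rangle=\lambda,\qquad\langle p_s,q_t\rangle=-1/\beta,\qquad\langle p_t,q_s\rangle=\langle q_s,q_t\rangle=0 .$$

Let $g$ be a standard real Gaussian vector. The functions $\varphi_t=e^{i\langle g,p_t\rangle}$ and $\psi_t=i\langle g,q_t\rangle\varphi_t$ form an orthonormal pair in $L^2$. For adjacent $s>t$, the vector $v=p_s-p_t$ has $\|v\|^2=2$ and $\langle q_s,v\rangle=0$. Differentiating $\mathbb E e^{i\langle g,v\rangle}=e^{-\|v\|^2/2}$ gives
$$\langle\varphi_s,\varphi_t\rangle=\frac1e,\qquad \langle\varphi_s,\psi_t\rangle=\frac{\langle q_t,v\rangle}e=-\frac1{e\beta},\qquad\langle\varphi_t,\psi_s\rangle=-\frac{\langle q_s,v\rangle}{e}=0,$$
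$$\langle\psi_s,\psi_t\rangle=\frac{\langle q_s,q_t\rangle-\langle q_s,v\rangle\langle q_t,v\rangle}{e}=0 .$$
Hence, for arbitrary paths $\delta,\eta$ in one system,
$$0\le\Big\|\sum_t(\delta_t\otimes\varphi_t+\eta_t\otimes\psi_t)\Big\|^2=\Big(1-\frac1e\Big)\|\delta\|^2+\frac{\|Y_T\|^2}e+\|\eta\|^2-\frac2{e\beta}\operatorname{Re}\sum_t\langle Y_T-Y_t,\eta_t\rangle .$$
Choose $\eta_t=Q_t(Y_T-Y_t)/(e\beta)$. Since $2e(e-1)<10$, we obtain (6). □

**Corollary 8.** *We have $\vartheta/240\le b\le4\alpha^2(1+\vartheta)$.*

*Proof.* For a unit path with $\|Y_T\|^2=\vartheta$, (6) gives
$$\vartheta-1=2\operatorname{Re}\sum_t\langle Y_T-Y_t,\delta_t\rangle\le2\sqrt{10b(1+\vartheta)} .$$
The lower bound follows because $\vartheta\ge2$.

Now let $H=(M+M^*)/2$. By (2) and (5), $H$ is positive definite, $\|H\|\le(1+\vartheta)/2$, and $\|H^{-1/2}MH^{-1/2}\|\le4\alpha$. A unit loop has $\langle H\delta,\delta\rangle=1/2$, so $\|M\delta\|^2\le\|H\|\cdot16\alpha^2\cdot\frac12$. □

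## 4 Upper bounds from the numerical range

Write $W(A)=\{\langle Ax,x\rangle:\|x\|=1\}$. The Crouzeix–Palencia theorem [CP17] states that $\|p(A)\|\le(1+\sqrt2)\max_{W(A)}|p|$ for every square matrix $A$ and polynomial $p$.

*Proof of Theorem 3, part 1.* Let $z=\langle Ax,x\rangle$ with $\|x\|=1$, and put $\rho=|1-z|$. By (3) and Lemma 6,
$$\rho\le\tau(1-\|Ax\|^2)\le\tau(1-|z|^2).$$
Therefore
$$|z^m(1-z)|\le\rho e^{-m\rho/(2\tau)}\le\frac{2\tau}{em},\tag{7}$$
and so $\|A^m(I-A)\|\le2\tau/m$. Using (3) again, for $\|x\|\le1$ we get
$$R(A^mx)\le\tau^2\big(\|A^mx\|^2-\|A^{m+1}x\|^2\big)\le4\tau^3/m.\tag{8}$$
Now apply (1). □

*Proof of the upper bound in Theorem 2.* By (2), (3) and (5), every $z\in W(A)$ satisfies
$$|\operatorname{Im}z|\le3\alpha\operatorname{Re}(1-z).$$
Thus $\rho\le h\operatorname{Re}(1-z)$ with $h=4\alpha$.

If $\rho\le1/h$, then $1-|z|^2=2\operatorname{Re}(1-z)-\rho^2\ge\rho/h$. As in (7), this gives $|z^m(1-z)|\le2h/(em)$.

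If $\rho>1/h$ and $m\ge3T^2$, then (7) and the inequality $e^{-u}\le4/(eu)^2$ give
$$|z^m(1-z)|\le\frac{16\tau^2h}{e^2m^2}\le\frac{2h}{em}.$$

Hence $\|A^m(I-A)\|\le8\alpha/m$ for $m\ge3T^2$. On the other hand, (2), (3) and (6) give $R(Ax)\le20b\operatorname{Re}\langle x,(I-A)x\rangle$ for all $x$. Applying this at the start of the $m$th cycle, we find $T\Phi_G(m)\le160\alpha b/(m-1)$ for $m>3T^2$. □

## 5 Existence of tasks attaining the bound

The construction has two steps. We first find a linear flow with numerical range in a sector of slope $a/3$ that loses norm at a rate of order $1+a$ at time $1$. We then simulate this flow by $m$ cycles, using tasks that respect $G$ exactly and that turn each unit of lost squared norm into order $b$ units of residual.

**Lemma 9.** *Let $n\ge1$, let $u\in\mathbb C^n$ be the all-ones vector, and set*
$$\Omega=\operatorname{diag}(0,\dots,n-1),\qquad\kappa=\frac1{8\pi},\qquad B=I+i\Omega+\kappa uu^* .$$
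*Then $|\operatorname{Im}\langle Bv,v\rangle|\le(n-1)\operatorname{Re}\langle Bv,v\rangle$ for all $v$, and some unit vector $y$ satisfies*
$$\operatorname{Re}\langle Be^{-B}y,e^{-B}y\rangle\ge n/400 .$$

*Proof.* The first claim is immediate. Let $v(t)=e^{t(i\Omega-\kappa uu^*)}u$ and $v_0(t)=e^{it\Omega}u$, and put $f=u^*v$ and $f_0=u^*v_0$. Differentiating $\|v_0-v\|^2$ gives
$$0\le\|v_0(1)-v(1)\|^2=2\kappa\operatorname{Re}\int_0^1f\,\overline{(f_0-f)}\,dt .$$
By Cauchy–Schwarz and Parseval, $\int_0^1|f|^2\le\int_0^1|f_0|^2\le2\pi n$. Consequently
$$\|v(1)\|^2=n-2\kappa\int_0^1|f|^2\ge n/2.$$
Take $y=v(1)/\|v(1)\|$. Since $e^{-B^*}u=v(1)/e$, the quantity in the lemma is at least $\kappa|u^*e^{-B}y|^2\ge n/(16\pi e^2)\geq n/400$. □

*Proof of the lower bound in Theorem 2.* Put $\varepsilon=1/m$. We write $O^*(r)$ for a quantity of norm at most $CT^Cr$. By Lemma 6, $a\le2T$ and $b\le T^2$.

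**The flow.** Take $B$ and $y$ from Lemma 9 with $n=\lfloor a/3\rfloor+1\ge\alpha/4$. Define
$$K=3\big(B^{-1}+(B^{-1})^*\big)^{-1},\qquad\Lambda=K^{1/2}B^{-1}K^{1/2},\qquad Z=\Lambda^{-1}K=K^{-1/2}BK^{1/2}.$$
Since $B+B^*\ge2I$ and $\|B\|=O(T)$, the matrix $K$ is positive definite, and $K$, $K^{-1}$, $Z$ and $e^{-tZ}$ for $t\geq0$ are all $O^*(1)$.

We have $\Lambda+\Lambda^*=3I$. The numerical range of $\Lambda$ lies in the sector $|\operatorname{Im}z|\le\frac a3\operatorname{Re}z$, because inversion and congruence preserve this property of $B$. Hence
$$\Lambda=\tfrac12(3I+ia\Sigma)$$
for some Hermitian $\Sigma$ with $\|\Sigma\|\le1$.

The vector $\zeta=Ze^{-Z}K^{-1/2}y=K^{-1/2}Be^{-B}y$ satisfies
$$\|\zeta\|^2=\tfrac23\operatorname{Re}\langle\Lambda\zeta,\zeta\rangle=\tfrac23\operatorname{Re}\langle Be^{-B}y,e^{-B}y\rangle\ge c\alpha .\tag{9}$$

**Three admissible matrices.** For a block matrix $H$, let $D(H)$ be its block diagonal part and $L(H)$ its block lower triangular part, including the diagonal blocks. We take the Gram matrix of the columns of $U$ to be $U^*U$. Real and imaginary parts of matrices are taken entrywise.

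Give each task two coordinates. Let $\mathbf 1',\mathbf 1''\in\mathbb R^{2T}$ be the indicator vectors of the first and of the second coordinates. Define:

- $H_1$, the Gram matrix of the pairs $(\delta_t,0)$, where $\delta$ is a unit loop of area $a$.
- $H_2$, the real part of the Gram matrix of the pairs $(\delta'_t,\eta_t)$, where $\delta'$ is a unit loop, $\eta$ is a unit path in the same system, and $\langle M\delta',\eta\rangle=\sqrt b$.
- $H_3$, the direct sum of the Laplacian of $G$, scaled to have trace one, on the first coordinates, and $I/T$ on the second coordinates.

All three are admissible and annihilate $\mathbf 1'$.

Since $G$ is connected, its Laplacian has spectral gap at least $T^{-2}$. Indeed, a real unit vector with sum zero has two entries that differ by at least $T^{-1/2}$, and we can apply Cauchy–Schwarz along a path in $G$ joining them. So $H_3\ge T^{-4}I$ on the orthogonal complement of $\mathbf 1'$. Also $D(H_3)\ge T^{-2}I$.

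Set $J=\mathbf 1'\otimes I_n$, $J'=\mathbf 1''\otimes I_n$, and
$$H_0=(\operatorname{Re}H_1+H_2+H_3)\otimes I_n+(i\operatorname{Im}H_1)\otimes\Sigma .$$
For $\sigma\in[-1,1]$, the matrix $\operatorname{Re}H_1+i\sigma\operatorname{Im}H_1$ is a convex combination of $H_1$ and $\overline{H_1}$. Diagonalizing $\Sigma$ therefore shows that $H_3\otimes I_n\le H_0\le5I$. So $H_0$ is admissible, its kernel is the range of $J$, and its pseudoinverse is $O^*(1)$.

Let $L_0=L(H_0)$. Each of $\operatorname{Re}H_1$, $H_2$ and $H_3$ is real and has a unit loop in its first coordinates. By (2) and the choices above,
$$J^*L_0J=\Lambda,\qquad J'^*L_0J=\sqrt b\,I,\qquad J'^*D(H_0)J'=2I .\tag{10}$$

**The tasks.** Let $\widetilde K$ act as $K$ on the copy of $\mathbb C^n$ at the first coordinate of task 1, and as zero elsewhere. Thus $J^*\widetilde KJ=K$ and $\widetilde KJ'=0$. Put
$$H=H_0+\varepsilon\widetilde K,\qquad L=L(H)=L_0+\varepsilon\widetilde K,\qquad U=H^{1/2}.$$
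Let $E_t$ be the range of the $t$th block column $U_t$ of $U$. Since $U_s^*U_t=H_{st}$, this is a system for $G$. Since $L+L^*=H+D(H)\ge T^{-2}I$, the matrices $L$, $L^{-1}$ and $U$ are all $O^*(1)$.

Start a cycle at $Uv$, and write its steps as $U_td_t$. The conditions $U_t^*(Uv-\sum_{s\le t}U_sd_s)=0$ say that $Ld=Hv$. Thus
$$AU=U(I-L^{-1}H).\tag{11}$$
For $\xi\in\mathbb C^n$, the vector $UJ'\xi$ is the sum of the steps of a path of squared norm $2\|\xi\|^2$, by (10). Cauchy–Schwarz then gives
$$\|J'^*Ux\|^2\le2R(x)\quad\text{for all }x.\tag{12}$$

**The cycles follow the flow.** By (10), $J^*(L_0JZ-\widetilde KJ)=\Lambda Z-K=0$. So there is a matrix $V_1=O^*(1)$ with $H_0V_1=L_0JZ-\widetilde KJ$. For $V=J+\varepsilon V_1$ we obtain
$$HV=\varepsilon L_0JZ+O^*(\varepsilon^2)=\varepsilon LVZ+O^*(\varepsilon^2).$$
Together with (10) and (11), this yields
$$V^*HV=\varepsilon K+O^*(\varepsilon^2),\qquad J'^*HV=\varepsilon\sqrt b\,Z+O^*(\varepsilon^2),\qquad AUV=UVe^{-\varepsilon Z}+\mathcal E,$$
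where $\mathcal E=O^*(\varepsilon^2)$. Iterating the last identity,
$$A^mUV=UVe^{-Z}+\sum_{j=0}^{m-1}A^j\mathcal Ee^{-(m-1-j)\varepsilon Z}.$$
By (8) and (12), $J'^*UA^j=O^*((j+1)^{-1/2})$. Multiplying on the left by $J'^*U$ therefore gives
$$J'^*UA^mUV=\varepsilon\sqrt b\,Ze^{-Z}+O^*(\varepsilon^{3/2}).$$

Finally, let $x=\varepsilon^{-1/2}UVK^{-1/2}y$. Then
$$\|x\|^2=1+O^*(\varepsilon),\qquad J'^*UA^mx=\sqrt\varepsilon\,\big(\sqrt b\,\zeta+O^*(\sqrt\varepsilon)\big).$$
By (4) and (9), $b\|\zeta\|^2$ is bounded below by an absolute constant. So for $m\ge m_0(T)$, each error term is at most half of its main term in norm. Now (9) and (12) give $R(A^mx)\ge c\alpha b\|x\|^2/m$, and (1) completes the proof. □

## 6 Lower bounds from the Lovász number

*Proof of Theorem 3, parts 2 and 3.* Admissible matrices split over the components of $G$, so some component has the same $\vartheta$ as $G$. A uniformly random order of $G$ induces a uniformly random order of that component. We may therefore assume that $G$ is connected.

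Proposition 7 gives $\alpha\ge\frac14\log\vartheta$, and Corollary 8 gives $b\ge\vartheta/240$. Part 3 follows from Theorem 2.

For part 2, take a unit path $\delta$ with $\|\sum_t\delta_t\|^2=\vartheta$. Replacing its Gram matrix by the real part, we may assume that all inner products are real. Draw independent uniform times $u_t\in[0,1]$, and let $\pi$ order the tasks by increasing time.

In this order, the unit path $\delta'_t=e^{-2\pi iu_t}\delta_t$ has
$$\operatorname{area}(\delta')=\sum_{s\ne t}\sin(2\pi|u_s-u_t|)\langle\delta_s,\delta_t\rangle .$$
Since $\int_0^12(1-u)\sin(2\pi u)\,du=1/\pi$, the expected area is $(\vartheta-1)/\pi$.

The variable $\gamma=\|\sum_t\delta_t'\|^2$ satisfies $\mathbb E\gamma=1$ and $\mathbb E\gamma^2=1+\sum_{s\ne t}\langle\delta_s,\delta_t\rangle^2\le2$. Let $\alpha$ now refer to the randomly ordered graph. By (5) and Cauchy–Schwarz,
$$\frac{\vartheta-1}\pi\le3\,\mathbb E[\alpha(1+\gamma)]\le3\sqrt5\,(\mathbb E\alpha^2)^{1/2}.$$
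Thus $\mathbb E\alpha^3\ge c\vartheta^3$. Theorem 2 and (4) finish the proof. □

*Proof of Corollary 5.* Part 1 of Theorem 3 gives the upper bound in terms of $\Delta$. Part 2, applied to a clique of size $\Delta+1$ together with isolated vertices, gives the matching lower bound. The unrestricted case is $\Delta=T-1$.

For the last claim, Alon [Alo94] showed that the largest Lovász number of a $T$-vertex graph with no independent set of size three is $\Theta(T^{1/3})$. So the largest $\vartheta$ over triangle-free $G$ has this order, and parts 1 and 2 of Theorem 3 apply. □

## 7 The order of the tasks can change the exponent

*Proof of Theorem 4, part 1.* The graph is bipartite, so $\vartheta=2$ and the upper bound follows from Theorem 3.

For the lower bound, take $\delta_t(\theta)=T^{-1/2}e^{-it\theta}$ in $L^2([0,\pi],d\theta/\pi)$. For $s<t$, the inner product $\langle\delta_s,\delta_t\rangle$ is zero if $t-s$ is even, and is $2i/(\pi T(t-s))$ otherwise. This is a unit path with $\|Y_T\|=1$ and
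$$\operatorname{area}(\delta)=\frac4{\pi T}\sum_{\substack{0<j<T\\ j\text{ odd}}}\frac{T-j}j\ge c\log T .$$
So $\alpha\ge c\log T$ by (5). Apply Theorem 2 and (4). □

*Proof of Theorem 4, part 2.* By Theorem 2 and Corollary 8, $\Phi_G(m)\le C\alpha^3\vartheta/(mT)$ for $m>3T^2$. It is therefore enough to construct, for each integer $r\ge1$, an ordered graph with
$$a\le3\sqrt3\,r\qquad\text{and}\qquad\vartheta\ge2^{r-3}.$$

**The graph.** Let $\omega=e^{2\pi i/3}$, and put
$$(p_0,p_1,p_2)=\Big(\frac12,\ \frac14+\frac1{12r},\ \frac14-\frac1{12r}\Big),\qquad z=\sum_jp_j\omega^j=\frac14+\frac{i\sqrt3}{12r}.$$
Note that $|z|<1/2$ and $0<r\arg z<\pi/4$.

Let $d$ be a large multiple of $36r$. Let $\mathcal S\subset\mathbb Z_3^d$ consist of the words in which each symbol $j$ occurs exactly $dp_j$ times, and let $q=4^r$. The vertices are the pairs $(x,l)\in\mathbb Z_3^d\times\{1,\dots,q\}$. Join $(x,l)$ to $(x',l')$ when $l<l'$ and $x'-x\in\mathcal S$. Order the vertices by increasing $l$, breaking ties arbitrarily.

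**Loops have small area.** Attach the unit vector $\varphi=d^{-1/2}(\omega^{-x_j})_{j\le d}$ to the vertex $(x,l)$. Then $\langle\varphi_s,\varphi_t\rangle=z$ for all adjacent $s<t$. For a unit loop,
$$0\le\Big\|\sum_t\delta_t\otimes\varphi_t\Big\|^2=1-\operatorname{Re}z-\operatorname{Im}z\cdot\operatorname{area}(\delta).$$
Hence $a\le3\sqrt3\,r$.

**The Lovász number is large.** Let $N$ be the matrix with entries $N_{x',x}=\mathbf 1[x'-x\in\mathcal S]/|\mathcal S|$. It is normal. Its eigenvalues are $\nu_\chi=\mathbb E\,\omega^{\chi\cdot\sigma}$ for $\chi\in\mathbb Z_3^d$, where $\sigma$ is uniform on $\mathcal S$. We claim that for large $d$, each eigenvalue satisfies
$$|\arg\nu_\chi|\le\pi/4\qquad\text{or}\qquad|\nu_\chi|\le2^{-r}.\tag{13}$$

The symbols of each word in $\mathcal S$ sum to zero modulo 3. Adding a constant word to $\chi$ thus leaves $\nu_\chi$ unchanged, so we may assume that at least $d/3$ entries of $\chi$ vanish. Let $w$ be the number of nonzero entries. As $d\to\infty$, any fixed number of coordinates of $\sigma$ converge in law to independent draws from $(p_0,p_1,p_2)$.

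Suppose first that $w<3r$. By symmetry there are only finitely many cases, and in each of them $\nu_\chi$ tends to $z^j\bar z^{\,w-j}$ for some $0\le j\le w$. If $w\le r$, this limit is nonzero and has argument in $(-\pi/4,\pi/4)$. If $w>r$, it has modulus below $2^{-r}$.

Suppose next that $w\ge3r$. Pair $3r$ nonzero positions of $\chi$ with $3r$ zero positions. The law of $\sigma$ is invariant under swaps within pairs, and the mean of two distinct cube roots of unity has modulus $1/2$. Averaging over swaps gives $|\nu_\chi|\le\mathbb E\,2^{-k}$, where $k$ counts the pairs on which $\sigma$ has unequal entries. This bound does not depend on $\chi$, and it tends to
$$\Big(\frac{1+\sum_jp_j^2}2\Big)^{3r}\le\Big(\frac34\Big)^{3r}<2^{-r}.$$
This proves (13).

Now write $(1-\zeta)^{-1/2}=\sum_{j\ge0}c_j\zeta^j$, so that $c_0=1$ and $1/(2\sqrt j)\le c_j\le1/\sqrt j$ for $j\ge1$. Let $V$ be the strictly lower triangular $q\times q$ matrix with $V_{l',l}=c_{l'-l}$. Then $\|V\|\le2\sqrt q=2^{r+1}$, and the entries of $V$ sum to at least $\sqrt q\,(q-1)/4$.

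The Toeplitz matrix $I+V$ has the integrable symbol $(1-\zeta)^{-1/2}$, whose argument on the unit circle lies in $[-\pi/4,\pi/4]$. Its numerical range lies in the same sector. In the first case of (13), we therefore have
$$\nu_\chi V+\bar\nu_\chi V^*\ge-2\operatorname{Re}(\nu_\chi) I\ge-2I.$$
In the second case the left side is at least $-4I$, by the bound on $\|V\|$. Thus
$$4I+N\otimes V+(N\otimes V)^*$$
is admissible. The sum of its entries divided by its trace is a lower bound for $\vartheta$, so
$$\vartheta\ge1+\frac{\sqrt q\,(q-1)}{8q}\ge\frac{\sqrt q}{8}=2^{r-3}.\qquad\square$$

## 8 Concluding remarks

The tasks in Section 5 have rank $O(1+a)$ in dimension $O(T(1+a))$, and they depend on $m$. We have not optimized the exponent in $m_0(T)$. Some threshold is needed, since forgetting never exceeds 1. The graphs in the second part of Theorem 4 may be very large compared with $\vartheta$, and we do not know how few tasks suffice for such a separation. We also leave open whether the factor $\log^3\vartheta$ in that example can be lowered to the $\log\vartheta$ of Theorem 3.
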